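# No Decidable Condition Characterizes Scalable Dynamic Programming for Optimal Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming (DP) finds an optimal decision tree of depth $d$ over $n$ features while storing $O(n^d)$ subtrees. Van der Linden, De Weerdt and Demirović gave necessary and sufficient conditions under which their recursion, STreeD, stays correct for other objectives and constraints. We ask when DP also stays small. We study structure constraints, which at a given depth are finite lists of tree patterns.

We first give a decidable, necessary and sufficient condition for storing a bounded number of subtrees per subproblem. Separable formulations achieve this only for constraints that ignore the features. For trees without explanation redundancy, a proposed application of STreeD, every separable formulation merges $\Omega(n^{2^d-1})$ pairs, although $O(n^d)$ operations suffice.

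Our main result turns any linear information inequality into a structure constraint for which $O(n^d)$ stored subtrees suffice if and only if the inequality is valid. By a recent undecidability theorem for such inequalities, no algorithm can recognize the constraints under which DP keeps its usual size.

## 1 Introduction

Small decision trees are valued because people can read them, and their users often have requirements beyond accuracy. Some of these concern the tree itself. For example, a user may ask that no test on a path be superfluous, so that each path is a minimal explanation of its prediction [8].

There are $\Theta(n^{2^d-1})$ trees of depth $d$ over $n$ binary features, but only $\Theta(n^d)$ branches. DP owes its speed to this difference, since it solves one subproblem per branch. Van der Linden et al. [1] extend DP to all *separable* tasks with their framework STreeD, which stores a Pareto front for each subproblem. Their conditions address correctness and do not bound these fronts.

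This raises the question of how far such conditions can be strengthened. Is there a necessary and sufficient condition for a constraint to preserve the scalability of DP? We show that there is one if scalability means bounded storage per subproblem. If it means the usual total storage, no such condition can be checked by an algorithm.

Our contributions are 1) exact characterizations of the structure constraints that allow bounded storage per subproblem, both for general DP and for separable formulations; 2) a natural constraint on which every separable formulation is asymptotically as slow as exhaustive search, while another DP is asymptotically as fast as the unconstrained one; and 3) a reduction showing that it is undecidable whether $O(n^d)$ stored subtrees suffice.

After related work and preliminaries, Section 4 states the results. All proofs are in Appendix A.

## 2 Related Work

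**Optimal decision trees.** DL8 handles additive objectives and anti-monotonic constraints [2]. DL8.5 and MurTree accelerate it [3, 4], and Demirović and Stuckey use Pareto fronts for nonlinear metrics [5]. STreeD generalizes these methods [1], and new applications are justified by verifying its conditions [6].

**Constraints on trees.** Nanfack et al. survey constraints on decision trees, including those on their structure [7]. Izza et al. study explanation redundancy and show that it occurs even in optimal trees [8]. The conclusion of [1] proposes STreeD as a way to optimize trees without it.

**Dynamic programming theory.** Comparing partial solutions by their completions goes back to Karp and Held [9]. Ibaraki proves undecidability results for decision processes with arbitrary recursive cost functions [10]. Our input, in contrast, is a finite list of patterns, and the objective is ordinary misclassification.

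Our tables are representative families in the sense of [11, 12]. Bounding these with sunflowers [13] is a standard technique. It is also known that disequalities add only a parameter-dependent factor, up to logarithms, to the evaluation of acyclic queries [14].

**Information inequalities.** Entropy governs the size of relations with functional dependencies [15, 16]. We use this link, the type-class construction of Chan and Yeung [17], and one-time pads similar to those of Chan and Grant [18]. Yashfe proved that recognizing limits of entropy functions is undecidable [19]. A recent preprint proves the same for the validity of linear information inequalities [20] (see also [21]) and derives consequences for coding rates. Our Lemma A.2 is a reduction of this general kind.

**Summary.** Existing conditions say when a recursion over trees is correct. To our knowledge, the storage required by structure constraints has not been characterized, nor connected to information inequalities.

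## 3 Preliminaries

**Notation and problem definition.** Features and labels are binary. Trees have depth at most $d$, may have leaves at any depth, and never repeat a feature on a path. The *position* of a node is the string of test outcomes leading to it. Its *branch* $s$ is the sequence of features tested together with their outcomes.

An *additive objective* gives a real cost $g(s,a)$ to each action $a$, a label or a feature, at each branch $s$. The cost of a tree or subtree is the sum over its nodes. Misclassification is an example.

Given a set $\mathcal C$ of *admissible* trees, we seek a cheapest admissible tree over the features $[n]$. In asymptotic statements about $n$, both $d$ and $\mathcal C$ are fixed.

**Separable formulations.** A task in [1] assigns values to subtrees and combines them with a function $\operatorname{merge}$. It has a feasibility test at each branch and a strict partial order $\succ$ on values. Let $\operatorname{opt}(\Theta)$ be the nondominated values among the feasible values in $\Theta$. Separable tasks satisfy the principle of optimality [1, Prop. 4.3]:

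$$\operatorname{opt}(\operatorname{merge}(\Theta_1,\Theta_2))=\operatorname{opt}(\operatorname{merge}(\operatorname{opt}\Theta_1,\operatorname{opt}\Theta_2)).\tag{1}$$

As in [1, Defs. 4.4 and 4.5], we let $\Theta_1,\Theta_2$ range over arbitrary sets of values for the two children. At each branch, STreeD stores $\operatorname{opt}$ of the set of all subtree values [1, Thm. 4.7].

A *separable formulation* of our problem is any task satisfying Eq. (1) that has two properties at the root:

1. the value of a tree is feasible exactly when the tree is admissible; and
2. if the value of an admissible tree equals or dominates that of another, its cost is no larger.

States, values and operators are otherwise arbitrary, and may depend on the data.

**Information inequalities.** A *linear information inequality* has the form

$$\sum_{j=1}^{b}H(B_j)\le\sum_{i=1}^{a}H(A_i).\tag{2}$$

Here $H$ is joint entropy, and the $A_i,B_j$ are subsets of variables $X_1,\dots,X_\nu$, with repetition allowed. It is *valid* if it holds for all joint distributions on finite alphabets. We use the following result only in Corollary 4.8.

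**Theorem 3.1** ([20]). *No algorithm decides whether a given inequality of the form (2) is valid.*

## 4 Limits of dynamic programming for structure constraints

We first define what a subproblem must return and give a recursion that computes it. We then characterize bounded storage, treat explanation redundancy, and state the main result.

### 4.1 Problem definition and notation

**Definition 4.1 (Structure constraint).** A *structure constraint* is a set of trees of depth at most $d$, over features $1,2,\dots$, that is invariant under permutations of the features.

Such a constraint sees only the shape of a tree, its labels, and which nodes test equal features. It is specified by a finite list of patterns.

Each branch $s$ is a *subproblem*. A *context* $\gamma$ for $s$ is a tree over $[n]$ that contains $s$, with the subtree at $s$ removed. A subtree $\sigma$ *fits* $\gamma$ if the completed tree $\gamma[\sigma]$ is admissible.

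**Definition 4.2 (Tables and fronts).** Let $T$ be a set of subtrees for $s$.

- $T$ is a *table* if, whenever a subtree $\sigma$ fits a context, some member of $T$ of no larger cost fits that context.
- $T$ is a *front* if, for every $\sigma$ that fits some context, a single member of $T$ of no larger cost fits all contexts that $\sigma$ fits.

Every front is a table. Any DP that solves $s$ without knowing the costs outside it must return a table, because those costs can make any given context the only affordable one. Separable formulations must return more.

**Proposition 4.3.** *In a separable formulation, choosing one subtree for each value that STreeD stores at $s$ yields a front.*

### 4.2 Dynamic programming formulation

Write $(f,\sigma_0,\sigma_1)$ for the subtree with root feature $f$ and children $\sigma_0,\sigma_1$. Define

$$T(s)=\operatorname{prune}\Big(\{\text{the two leaves}\}\cup\bigcup_f\{(f,\sigma_0,\sigma_1):\sigma_e\in T(s,f{=}e)\text{ for }e=0,1\}\Big).\tag{3}$$

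The union ranges over the features not in $s$, and is empty at depth $d$.

A context is *private* to a member of a set if that member fits it and no other member of equal or lower cost does. The operation $\operatorname{prune}$ inserts the candidates one at a time. After each insertion it deletes members without a private context, one at a time, until every remaining member has one.

The result is a table, by induction. In any admissible tree, we can replace first the left and then the right child of $s$ by a member of the corresponding table, without losing admissibility or raising the cost. Hence the candidates form a table. A deletion never changes the best cost available for any context.

### 4.3 Bounded tables

Let $u$ be a branching node of a tree $\tau$. Let $G$ be a set of features tested in the subtree at $u$, including the feature of $u$ itself. A *refresh* renames the features of $G$, inside this subtree only, to distinct features that do not occur in $\tau$.

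**Definition 4.4 (Refreshable).** A structure constraint is *refreshable* if every refresh of an admissible tree is admissible.

This can be decided by inspecting the trees over $2^{d+1}$ features. A limit on how often each feature is tested is refreshable. Requiring all nodes on a level to test the same feature is not, for $d\ge2$.

**Theorem 4.5.** *Let $\mathcal C$ be a structure constraint.*

*(a) If $\mathcal C$ is refreshable, then for every additive objective Eq. (3) stores at most $2^{O(d^22^d)}$ subtrees per subproblem and uses $O(n^d)$ operations and evaluations of $g$. Otherwise, for some additive objective and subproblem, every table has size $\Omega(n)$.*

*(b) If admissibility depends only on shape and labels, some separable formulation stores $O(1)$ values per subproblem. Otherwise, for some additive objective and subproblem, every front has size $\Omega(n)$.*

### 4.4 Example: explanation redundancy

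Following [8], a tree is *irredundant* if no condition can be deleted from a root-to-leaf path while the remaining conditions still force the same prediction on $\{0,1\}^n$.

**Theorem 4.6.** *Let $d\ge2$ and $q=\lfloor n/2^d\rfloor\ge2$, and let $\mathcal C$ be the set of irredundant trees.*

*(a) $\mathcal C$ is refreshable. Hence a most accurate irredundant tree for a dataset $\mathcal D$ can be found in $O(n^d|\mathcal D|)$ operations.*

*(b) There is a dataset on which, for misclassification, every separable formulation stores at least $q^{2^{d-1}-1}$ values at both children of each of $q$ root features. STreeD's merges at the root therefore form at least $q^{2^d-1}$ pairs.*

*(c) For some additive objective and subproblem, every table has size at least $2^{2^{d-2}}$.*

Part (b) matches the total number of trees up to a factor depending on $d$. At depth four, the two recursions scale as $n^{15}$ and $n^4$. Part (c) shows that the constant in Theorem 4.5(a) must be doubly exponential in $d$.

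### 4.5 Undecidability

Without a constraint, DP stores one subtree for each of $\Theta(n^d)$ subproblems. Call $\mathcal C$ *free* if there are tables for all subproblems with total size $O(n^d)$, uniformly over additive objectives.

Refreshable constraints are free. Other constraints can be free as well, since the few subproblems near the root can afford large tables. Our main result shows that this slack is enough to encode every information inequality.

**Theorem 4.7.** *From any inequality (2) one can compute a depth $d$ and a structure constraint $\mathcal C$ with the following properties.*

1. *If the inequality is valid, Eq. (3) stores $O(n^d)$ subtrees in total for every additive objective.*
2. *If it is not valid, there is an $\varepsilon>0$ such that, for every large $n$, some dataset with $n$ features forces total table size $\Omega(n^{d+\varepsilon})$ for misclassification.*

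Together with Theorem 3.1, this gives:

**Corollary 4.8.** *It is undecidable whether a structure constraint, given as a finite list of patterns, is free. This remains true if misclassification is the only objective considered.*

### 4.6 Comparison to previous theory

These results concern cost, whereas those of [1] concern correctness. Every structure constraint has a separable formulation: take the subtree itself as its value, use no dominance, and test feasibility only at the root. Theorem 4.6 shows that for irredundancy no separable formulation improves on this one by more than a factor depending on $d$. The loss comes from requiring a single replacement that works in all contexts.

Our lower bounds apply to subproblems that are solved independently, as in the recursion of [1]. They do not cover pruning by bounds passed in from other parts of the search, or algorithms of a different kind.

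## 5 Conclusion

For structure constraints, refreshability is exactly the condition for bounded tables, and it covers constraints on which separable formulations amount to exhaustive search. The constraints that preserve the total size of DP have no decidable characterization.

The constraints in Theorem 4.7 are artificial and deep, and our algorithm has large constants. Future work could look for decidable subclasses of the free constraints, and for a practical pruning rule for irredundant trees.

## A Proofs

We first prove Prop. 4.3 and Theorem 4.5. We then construct the datasets used for Theorems 4.6 and 4.7. The proof of Theorem 4.7 passes from information inequalities to functional dependencies, and from these to trees.

### A.1 Proof of Prop. 4.3 about Fronts

Write $\sigma^*\triangleright\sigma$ if the value $v$ of $\sigma$ is infeasible, or if the value $v^*$ of $\sigma^*$ is feasible and $v^*\succeq v$. We claim that this relation is preserved when both subtrees are joined to the same sibling under the same feature.

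Let $w$ be the sibling's value, and let $\hat v^*,\hat v$ be the merged values. There is nothing to prove unless $\hat v$ is feasible. In that case Eq. (1), applied to $\{v\}$ and $\{w\}$, shows that $v$ and $w$ are feasible. Hence $\operatorname{opt}\{v^*,v\}=\{v^*\}$. Applying Eq. (1) to $\{v^*,v\}$ and $\{w\}$ gives
$$\operatorname{opt}\{\hat v^*,\hat v\}=\operatorname{opt}\{\hat v^*\}.$$
The left side contains a feasible value that equals or dominates $\hat v$. This value must be $\hat v^*$, which proves the claim.

Now let $\sigma$ fit some context. The singleton argument, repeated from the root downward, shows that its value is feasible. So $\sigma^*\triangleright\sigma$ for one of the chosen subtrees $\sigma^*$. By the claim, $\gamma[\sigma^*]\triangleright\gamma[\sigma]$ for every $\gamma$. Whenever $\gamma[\sigma]$ is admissible, $\gamma[\sigma^*]$ is therefore admissible and costs no more. By additivity, $\sigma^*$ costs no more than $\sigma$. ∎

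### A.2 Proof of Theorem 4.5 about Bounded Tables

*Sufficient, part (a):* We use the sunflower lemma [13]. Among more than $p!\,(r-1)^p$ distinct sets of size $p$, there are $r$ whose pairwise intersections all equal one *kernel*. The disjoint remainders are called *petals*.

We bound the size of a pruned set at remaining depth $h$ by a number $M_h$, starting with $M_0=2$. Consider a set of candidates in which every member has a private context. It has at most two leaves, and at most $M_{h-1}^2$ members with any given root feature. Keep one member for each root feature that occurs.

Two subtrees have the same *type* if they differ by a permutation of the features. There are at most $(2^h+2)^{2^{h+1}}$ types. A subtree of a given type is determined by the list of its $p<2^h$ distinct features, in order of first occurrence in preorder. View this list as a set of $p$ pairs (index, feature).

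Suppose that $4^d$ kept members of one type form a sunflower. Their petals use the same indices, and these include the first index because the root features differ. Let $\sigma$ be the most expensive of these members, and let $\gamma$ be its private context.

The tree $\gamma[\sigma]$ has fewer than $2^d$ features, and each occurs in at most $p<2^d$ petals. So some member $\sigma'\ne\sigma$ has a petal that avoids all of them. Then $\gamma[\sigma']$ is a refresh of $\gamma[\sigma]$, and is admissible. This contradicts privacy.

The sunflower lemma now gives $M_h\le M_{h-1}^2\,2^{O(d2^h)}$, and thus $M_d\le2^{O(d^22^d)}$.

The working set of $\operatorname{prune}$ therefore has bounded size. By symmetry, a test for a private context needs only the features of the branch, those of the working set, and at most $2^d$ others. Each candidate is thus handled in time depending only on $d$. There are $O(n^d)$ candidates in total.

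*Sufficient, part (b):* Let the value of a subtree be its cost together with its labelled shape. Merging adds costs and joins shapes. Compare values by cost when their labelled shapes agree, and test feasibility only at the root. Then $\operatorname{opt}$ keeps the lowest cost for each feasible labelled shape, so Eq. (1) holds and $O(1)$ values are stored.

*Necessary:* Let $\tau'$ be a refresh of $\tau$, with node $u$ and set $G$, such that exactly one of the two is admissible. No feature of $G$ occurs on the branch to $u$.

Rename $G$ throughout $\tau$ to each of $q$ disjoint sets of new features. This gives trees $\gamma_i[\sigma_i]$, where $\sigma_i$ is the subtree at $u$. We can take $q=\lfloor n/2^d\rfloor-1$. Up to renaming, $\gamma_i[\sigma_j]$ equals $\tau$ if $i=j$, and equals $\tau'$ otherwise.

Let $g(s,a)=0$ if some $\sigma_i$ takes action $a$ at branch $s$, and let $g(s,a)=1$ otherwise. The $\sigma_i$ have distinct root features, so they are the only subtrees of cost zero for this subproblem.

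- If $\tau$ is admissible, $\sigma_i$ is the only subtree of cost zero that fits $\gamma_i$. Every table, and so every front, contains all the $\sigma_i$. This proves (a).
- If $\tau'$ is admissible, then for $j\ne i$ the subtree $\sigma_i$ fits $\gamma_j$ and $\sigma_j$ does not. Every front again contains all the $\sigma_i$.

It remains to consider constraints for which no refresh changes admissibility. Refreshing the nodes one at a time makes all features of a tree distinct. Two such trees with the same shape and labels differ by a permutation. Admissibility thus depends only on shape and labels, which proves (b). ∎

### A.3 Datasets that Select Trees

For each position $u$ of length less than $d$, reserve a block $\mathcal F_u$ of $q=\lfloor n/2^d\rfloor$ features. The blocks are disjoint, and all other features are zero on every instance.

A tree is *canonical* if it is complete of depth $d$, tests a feature of $\mathcal F_u$ at each position $u$, and labels each leaf by the parity of its position. A *target* consists of a position $u$ and a feature $f_v\in\mathcal F_v$ for every prefix $v$ of $u$, including $u$. A canonical tree *meets* the target if it tests all these features.

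**Lemma A.1.** *For any set of targets there is a dataset on which each canonical tree makes one error per target it does not meet and no others, and every other tree makes more errors than any canonical tree.*

*Proof.* First take all instances that are constant on each block. Canonical trees agree on these, and we label them accordingly. We claim that a tree with no errors on them is canonical.

Fix a position $v$ and a bit $e$. Consider the two instances that point toward $v$ on the blocks of its proper prefixes, take the values $0$ and $1$ on $\mathcal F_v$, and equal $e$ on all other blocks. Their labels differ, so both reach a node that tests $\mathcal F_v$.

There are $2^d-1$ blocks. The tree is therefore complete, and exactly one node $\pi(v)$ tests $\mathcal F_v$. The instances for both $e=0$ and $e=1$ reach $\pi(v)$, so all nodes above it test blocks of proper prefixes of $v$.

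Suppose that $\pi$ fixes all positions shorter than $v$. Then $\pi(v)$ has depth at least $|v|$ by injectivity, and at most $|v|$ by the preceding observation. The instances above are routed to $v$, so $\pi(v)=v$. Finally, every leaf receives an instance, which forces its label. This proves the claim.

Next, add two instances for each target. For every proper prefix $v$ of $u$, the feature $f_v$ points toward $u$ and the rest of $\mathcal F_v$ points away. The feature $f_u$ is $0$ in one instance and $1$ in the other, and all remaining features are zero. Label the two instances by the parities of $u0$ and $u1$.

A canonical tree that meets the target classifies both correctly. Any other canonical tree sends both to the same leaf, and so makes exactly one error. If there are $N$ targets, repeat the block-constant instances $N+1$ times. ∎

We apply the lemma to a child of a root that tests a feature of the root block. Completing its subtrees with a fixed canonical sibling shows that its cheapest subtrees are the canonical ones that meet the most targets.

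### A.4 Proof of Theorem 4.6 about Explanation Redundancy

By definition, a tree is irredundant exactly when the following holds. For every leaf and every branching node $v$ on its path, some leaf on the other side of $v$ has the other label, and the two paths contradict each other only at $v$.

*Part (a):* Nodes with different features still have different features after a refresh. A refresh thus creates no contradictions between paths, and preserves this property.

*Part (b):* Use Lemma A.1 without targets, and fix a root feature from the root block. The cheapest left subtrees are the $q^{2^{d-1}-1}$ canonical ones. For distinct canonical $\sigma,\sigma'$, we construct a context that $\sigma$ fits and $\sigma'$ does not. Every front must then contain all of them.

Choose a position $u$ at which $\sigma$ and $\sigma'$ differ, and a root-to-leaf path $P$ of $\sigma'$ through $u$. Obtain $\rho$ from $\sigma'$ by replacing the feature at each position $0w$ off $P$ by a feature of $\mathcal F_{1w}$. Use $\rho$ as the right subtree.

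With $\sigma'$ on the left, $P$ occurs with the same conditions and label on both sides. Its root condition can be deleted, so $\sigma'$ does not fit.

Now put $\sigma$ on the left. Within each of $\sigma$ and $\rho$, all features are distinct and sibling leaves have different labels. So the property holds at every node $v$ other than the root.

For the root, note that any feature shared by $\sigma$ and $\rho$ sits at a position of $P$ other than $u$. Take a path of either subtree, and walk down the other subtree consistently with it. The test at $u$ is unconstrained. If the walk reaches $u$ and the children of $u$ are leaves, both labels can be reached. Otherwise the walk can leave $P$, at or above $u$, into a branching subtree with no shared features. There too both labels can be reached. Hence $\sigma$ fits.

The right child is symmetric. By Prop. 4.3, the number of merged pairs is at least $q\cdot(q^{2^{d-1}-1})^2=q^{2^d-1}$.

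*Part (c):* Fix a canonical left subtree, except that each of its $2^{d-2}$ lowest branching nodes may test either of two features from its block. Give these actions cost zero and all others cost one. Use one of the resulting subtrees as the right subtree. A left subtree of cost zero fits exactly when it makes the opposite choice at every lowest branching node. Every table therefore contains all $2^{2^{d-2}}$ of them. ∎

### A.5 From Information Inequalities to Functional Dependencies

A pair of tuples *violates* the functional dependency $U\to V$ if the tuples agree on the coordinates $U$ but not on the coordinates $V$. For a set $\Sigma$ of dependencies on $p$ coordinates, let $\operatorname{ex}(n)$ be the largest size of a subset of $[n]^p$ with no violating pair.

**Lemma A.2.** *From an inequality (2) one can compute $\Sigma$ and an integer $k\ge1$ with the following properties. If the inequality is valid, then $\operatorname{ex}(n)\le n^k$ for all $n$. Otherwise, $\operatorname{ex}(n)=\Omega(n^{k+\varepsilon})$ for some $\varepsilon>0$.*

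*Proof.* Let $m=a+b+2$ and $k=m+1$. The coordinates are
$$X_1,\dots,X_\nu,\quad W,\quad Z,\quad R_i,R_i',P_i\ \ (i\le m),\quad W_j',Q_j\ \ (j\le b).$$
Write $X,R,P,Q$ for the corresponding tuples, and set $A_i=\{Z\}$ for $a<i\le m$. The dependencies are
$$W\to X,\qquad Q\to P,\qquad WZR\to\text{all coordinates},$$
$$R_i\to P_i,\qquad R_i'A_i\to R_i,\qquad R_i'P_i\to A_i\qquad(i\le m),$$
$$R\to Q_j,\qquad W_j'Q_j\to W,\qquad W_j'B_j\to Q_j\qquad(j\le b).$$
The idea is that $W$ and $R$ already account for $n^k$ tuples, and only a violation of (2) leaves room for $Z$.

*Valid inequality:* Let $n\ge2$, and draw a uniform tuple from a set with no violating pair. Take logarithms to base $n$, so that each coordinate has entropy at most one. Put $\Delta=k-H(W,R\mid Z)$. The logarithm of the size of the set is $k+H(Z)-\Delta$. The chain rule gives
$$H(R)\ge H(R\mid W,Z)\ge m-\Delta,\qquad H(W\mid R)\ge1-\Delta.\tag{4}$$

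Each $A_i$ is a function of $(W,Z)$. Using the dependencies that involve $R_i'$,
$$H(A_i)=H(A_i\mid R_i')+H(R_i')-H(R_i'\mid A_i)\le H(P_i)+1-H(R_i\mid W,Z).$$
Summing and applying Eq. (4) gives
$$\sum_{i\le m}H(A_i)\le\sum_{i\le m}H(P_i)+\Delta.\tag{5}$$

Since $R_i\to P_i$, we have
$$H(R)\le H(P)+\sum_iH(R_i\mid P_i)\le H(P)+m-\sum_iH(P_i).$$
With Eq. (4) and $Q\to P$, this yields
$$\sum_{i\le m}H(P_i)\le H(P)+\Delta\le\sum_{j\le b}H(Q_j)+\Delta.\tag{6}$$

Each $Q_j$ is a function of $R$. Using the dependencies that involve $W_j'$,
$$H(Q_j)=H(Q_j\mid W_j')+H(W_j')-H(W_j'\mid Q_j)\le H(B_j)+1-H(W\mid R)\le H(B_j)+\Delta.\tag{7}$$

Combining Eqs. (5)–(7),
$$(b+2)H(Z)+\sum_{i\le a}H(A_i)\le\sum_{j\le b}H(B_j)+(b+2)\Delta.$$
Validity of (2) now implies $H(Z)\le\Delta$. The set therefore has at most $n^k$ tuples.

*Invalid inequality:* By continuity, some distribution with rational probabilities violates (2). Let $L$ be a multiple of their denominators. Let $Y$ be the set of arrays with $L$ rows and $\nu$ columns whose rows have exactly this empirical distribution.

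The projection $Y_U$ onto a set $U$ of columns has multinomial size $2^{LH(U)+O(\log L)}$, with entropy in bits. Its elements all have equally many preimages, because row permutations act transitively. In particular, $|Y_U|$ divides $|Y|$.

Put $\alpha_i=|Y_{A_i}|$ for $i\le a$, put $\alpha_i=2$ for $i>a$, and put $\beta_j=|Y_{B_j}|$. For large $L$ we have $\prod_i\alpha_i\le\prod_j\beta_j$. Fix such an $L$ and an injection
$$\iota:\prod_i\mathbb Z_{\alpha_i}\to\prod_j\mathbb Z_{\beta_j}.$$
Let $n_0=2|Y|$, which is divisible by every $\alpha_i$ and $\beta_j$. We build one tuple for each $(W,Z,R)\in[n_0]\times\{0,1\}\times[n_0]^m$.

1. Let $X$ be the columns of the image of $W$ under a fixed two-to-one map onto $Y$. Identify the possible values of $A_i$ with $\mathbb Z_{\alpha_i}$, and those of $B_j$ with $\mathbb Z_{\beta_j}$.
2. Using a fixed bijection, write $R_i=(P_i,r_i)\in\mathbb Z_{\alpha_i}\times[n_0/\alpha_i]$. Set $R_i'=(P_i+A_i,r_i)$.
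3. Set $Q=\iota(P)$.
4. Each value of $B_j$ arises from equally many $W$. So a fixed bijection writes $W=(B_j,w_j)\in\mathbb Z_{\beta_j}\times[n_0/\beta_j]$. Set $W_j'=(B_j+Q_j,w_j)$.

The dependencies with $R_i'$ or $W_j'$ on the left hold by subtraction, $Q\to P$ holds by injectivity, and the others hold by construction. Every coordinate takes at most $n_0$ values, so $\operatorname{ex}(n_0)\ge2n_0^k$.

Coordinatewise Cartesian powers preserve dependencies, so $\operatorname{ex}(n_0^r)\ge2^rn_0^{rk}$ for all $r$. Since $\operatorname{ex}$ is nondecreasing, the claim follows with $\varepsilon=1/\log_2n_0$. ∎

### A.6 Proof of Theorem 4.7 about Undecidability

Take $\Sigma$ and $k$ from Lemma A.2, and let $p$ be the number of coordinates. Choose $\ell\ge1$ such that $t=2^\ell$ satisfies $t/2\ge\ell+2p$. Set $d=1+tk$.

For each *group* $w\in\{0,1\}^\ell$, mark the positions $0w0^{i-1}$ and $1w0^{i-1}$ for $i=1,\dots,p$. They have depth at most $\ell+p<d$. Let $x^w$ and $y^w$ be the tuples of features tested at these positions, on the left and right of the root respectively.

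A tree is admissible if all marked positions are branching nodes and at least one of the following holds:

- $x^w=y^w$ for every $w$; or
- for some $w$, the pair $(x^w,y^w)$ violates a dependency in $\Sigma$.

This is a structure constraint, and its list of patterns can be computed.

*Upper bound:* Consider a subproblem $s$ on the left side; the right side is symmetric. Call a group *active* if one of its marked positions lies in the subtree at $s$. For an active group, $s$ and the subtree $\sigma$ together determine the tuple $x^w(\sigma)$.

Each $\sigma\in T(s)$ has a private context $\gamma_\sigma$. In particular, it branches at every marked position in the subproblem. Classify the members by a reason why $\gamma_\sigma[\sigma]$ is admissible. Let $\sigma,\sigma'$ be distinct members of one class, where $\sigma'$ costs no more than $\sigma$. Then $\gamma_\sigma[\sigma']$ is not admissible.

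- Suppose the reason is a violation in group $w$. Substituting $\sigma'$ must remove this violation. So $w$ is active and $x^w(\sigma')\ne x^w(\sigma)$. This class has at most $n^p$ members.
- Suppose the reason is equality. Then $y^w=x^w(\sigma)$ in $\gamma_\sigma$ for every active $w$. It follows that $x^w(\sigma')\ne x^w(\sigma)$ for some active $w$, and that none of the pairs $(x^w(\sigma'),x^w(\sigma))$ violates $\Sigma$. So the members of this class are determined by their active tuples, and each active group takes at most $\operatorname{ex}(n)$ values across the class.

With $r$ active groups, we conclude that
$$|T(s)|\le\operatorname{ex}(n)^r+t\,n^p.\tag{8}$$

Assume that the inequality is valid, so that $\operatorname{ex}(n)\le n^k$. There are $O(n^j)$ subproblems at depth $j$, and we sum Eq. (8) by depth.

- The root stores at most one tree.
- At depth one, $r=t$. The total is $O(n^{1+tk}+n^{1+p})=O(n^d)$.
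- At depths $2$ to $\ell+p$, we have $r\le t/2$. The total is $O(n^{\ell+p+tk/2}+n^{\ell+2p})=O(n^d)$, by the choice of $\ell$.
- Deeper subproblems contain no marked position. All their subtrees fit the same contexts, so each stores at most one subtree. The total is again $O(n^d)$.

*Lower bound:* Assume that the inequality is not valid. Let $q=\lfloor n/2^d\rfloor$, and identify every block of Appendix A.3 with $[q]$. Choose $S\subseteq[q]^p$ of size $\operatorname{ex}(q)$ with no violating pair.

For every group $w$, take all targets at position $0w0^{p-1}$ whose last $p$ features form a tuple of $S$. A canonical tree meets exactly one target for each $w$ with $x^w\in S$. Apply Lemma A.1 and fix any of the $q$ features in the root block. The cheapest left subtrees are then the canonical ones with $x^w\in S$ for all $w$.

For any choice of $(x^w)_w\in S^t$, take such a subtree $\sigma$ and use a copy of it as the right subtree. Then $\sigma$ fits this context, by equality. No cheapest left subtree can fit through a violation, because all the tuples involved lie in $S$. Every table must therefore contain a subtree with exactly these $t$ tuples.

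Each of the $q$ subproblems thus needs at least $|S|^t$ entries. The total is at least
$$q\cdot\operatorname{ex}(q)^t=\Omega\big(n^{1+t(k+\varepsilon)}\big)=\Omega(n^{d+\varepsilon}).\qquad∎$$
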